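# Minimax Estimation via Polynomial Shrinkage for Indirect Long-Memory Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function in a ball of the Besov space $B^\sigma_{p,q}$ is observed through a linear transformation in fractional Gaussian noise. Wang (1997) found the minimax rate and the rate of linear estimates, which is slower when $p<2$. We determine the order of the minimax risk among all polynomials of degree at most $D$ in the data, uniformly in $D$ as the noise level tends to zero. Wang's two rates are the cases $D=\infty$ and $D=1$. The result holds for $1\le p,q\le\infty$ and $\sigma>(1/p-1/2)_+$. The transformation must have a wavelet-vaguelette decomposition with power-law quasi-singular values, and two norm bounds on individual vaguelettes replace Wang's near orthogonality condition. For $p<2$ we obtain the order of the least degree that attains the minimax rate. The lower bound comes from a linearization theorem that holds for every linear transformation. It shows in particular that, over the unit ball of any normed space, degree $D$ reduces the minimax linear risk by a factor of at most an absolute constant times $D$.

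**Running head:** Polynomial Estimates with Long-Memory Noise

**Key words:** Besov space, fractional Gaussian noise, linear inverse problem, long-range dependence, minimax risk, polynomial estimate, Rademacher type, wavelet-vaguelette decomposition.

**AMS Subject Classification.** Primary: 62G05; 62C20. Secondary: 41A17; 42C40.

## 1 Introduction

Consider the recovery of a function $f$ from noisy measurements of $Kf$, where $K$ is a linear transformation. When the smoothness of $f$ varies from place to place, linear estimates converge too slowly. This was found for direct data by Nemirovskii, Polyak and Tsybakov (1985) and analyzed with wavelets by Donoho and Johnstone (1998). Donoho (1995) extended the analysis to inverse problems through the wavelet-vaguelette decomposition (WVD). Wang (1997) allowed long-range dependent noise. His theorem gives the minimax rate over sufficiently smooth Besov balls, shows that wavelet shrinkage attains it, and gives the rate of the best linear estimate.

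Later work concerns mainly the first two assertions. Johnstone and Paul (2014) obtained the exact rates in the dense, critical and sparse zones, with adaptation, for nearly independent sequence noise. Kulik, Sapatinas and Wishart (2015) gave adaptive upper bounds for deconvolution with fractional noise. Juditsky and Nemirovski (2020) studied linear and nonlinear estimates for general transformations. These results do not say how much nonlinearity the minimax rate requires. Algebraic degree is a natural measure of nonlinearity, and it has been used for Bayes problems by Schramm and Wein (2022). We know of no earlier determination of the minimax risk of polynomial estimates over a smoothness class.

In this paper we extend Wang's theorem to estimates of every degree. Let $R$ be the minimax risk and $R_D$ the minimax risk among polynomials of degree at most $D$. Under the conditions of Theorem 1 we show that
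$$R_D\asymp R+D^{-\gamma}R_1$$
uniformly in $D$, with an explicit exponent $\gamma$ that is positive when $p<2$. The polynomials may combine the data from all locations and resolutions in any way, but a coordinatewise shrinkage rule already attains the bound. For example, for direct white noise data of level $n^{-1/2}$ and a ball of functions of bounded variation,
$$R_D\asymp n^{-2/3}+(nD)^{-1/2},$$
so the minimax rate requires degree of order $n^{1/3}$.

The lower bound is proved by turning a polynomial estimate into a linear one. We differentiate its mean at a random function built from many small pieces of different sizes, and control the derivative by M. Riesz's interpolation formula. Several ingredients are borrowed. Bounding a variance by the derivative of a mean is the Cramér–Rao method [see Low (1995)]. Averaging a multivariate polynomial down to one variable and applying a derivative inequality is the polynomial method of Nisan and Szegedy (1994). Random sums in spaces of given type appear in Maurey's empirical method [Pisier (1981)]. The upper bound combines Fejér's kernel with the majority polynomial, a standard device for error reduction [see Buhrman et al. (2007)].

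Section 2 describes the model and the estimates, and Section 3 gives the conditions on $K$. The results are stated in Section 4 and proved in Section 5.

## 2 Fractional Gaussian Noise Model

We observe
$$Y(dx)=(Kf)(x)\,dx+\delta\,B_H(dx),\qquad x\in\mathbb R,\qquad \delta=\epsilon^{2-2H},\tag{1}$$
where $f$ is supported in $[0,1]$ and $B_H$ is fractional Brownian motion with $1/2\le H<1$. Precisely, the data are the variables
$$[Y,u]=[Kf,u]+\delta\int u\,dB_H,\qquad u\in\mathcal U.$$
Here $\mathcal U$ is any linear space of test functions for which both terms are defined, the first being linear in $f$. Put
$$\|u\|_H^2=\operatorname{Var}\int u\,dB_H,\qquad \|g\|_*=\sup\{[g,u]:u\in\mathcal U,\ \|u\|_H\le1\}.$$
The norm $\|u\|_H$ is a constant multiple of $\|(-\Delta)^{1/4-H/2}u\|_2$. Hence $\|g\|_*$ is at most a constant multiple of $\|(-\Delta)^{H/2-1/4}g\|_2$. The Kullback–Leibler divergence between the laws of the data under $f$ and $f'$ is $\|K(f-f')\|_*^2/(2\delta^2)$.

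Write $\|\cdot\|$ for the norm of $L^2[0,1]$. For a class $\mathcal F$ the minimax risk is
$$R(\epsilon;\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2 .$$
An estimate has *degree at most $D$* if
$$\hat f=F([Y,u_1],\dots,[Y,u_N]),$$
where $F$ is a polynomial of total degree at most $D$ with coefficients in $L^2[0,1]$. There is no restriction on $N$, on $u_1,\dots,u_N\in\mathcal U$, or on the coefficients. Let $R_D(\epsilon;\mathcal F)$ be the minimax risk over these estimates. Thus $R_1$ is the minimax linear risk.

## 3 Wavelets and WVD

**Wavelets.** Let $\psi_\lambda(x)=2^{j/2}\psi(2^jx-k)$, $\lambda=(j,k)\in\mathbb Z^2$, be a compactly supported orthonormal wavelet basis, with smoothness and number of vanishing moments exceeding $\sigma$. We keep only those $\psi_\lambda$ whose supports meet $[0,1]$. Write $\theta_\lambda=[f,\psi_\lambda]$, and let $\theta_j$ be the vector of coefficients at level $j$.

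**Besov balls.** Fix $C>0$ and $1\le p,q\le\infty$. The Besov ball $\mathcal F$ consists of the $f\in L^p$ supported in $[0,1]$ with
$$\Big(\int_0^1\big(h^{-\sigma}\|\Delta_h^{(M)}f\|_p\big)^q\,\frac{dh}h\Big)^{1/q}\le C.$$
Here $\Delta_h^{(M)}$ is a difference of order $M>\sigma$, and a supremum is used if $q=\infty$. We need two standard facts about the sequence norm
$$\big\|\big(2^{j(\sigma+1/2-1/p)}\|\theta_j\|_p\big)_{j\ge0}\big\|_{\ell^q}\tag{2}$$
[Meyer (1990, chapter 6)]. First, both (2) and $\|f\|_1$ are bounded on $\mathcal F$. Second, a finite combination of wavelets supported in $[0,1]$ belongs to $\mathcal F$ if (2) is below a positive constant.

**WVD.** From the WVD $(\psi_\lambda,u_\lambda,v_\lambda)$ of $K$ we use only the relations
$$[Kf,u_\lambda]=\kappa_j\theta_\lambda,\qquad K\psi_\lambda=\kappa_jv_\lambda,\tag{3}$$
with $u_\lambda\in\mathcal U$. We assume that $\kappa_j=2^{-j\alpha}$ for $j\ge0$, where $\alpha\ge0$, and that $\kappa_j\ge1$ for $j<0$. We also assume that, for some constant $c$,
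$$\|u_\lambda\|_H\le c\,2^{j(1/2-H)}\quad\text{for all }j,\qquad \|v_\lambda\|_*\le c\,2^{j(H-1/2)}\quad\text{for }j\ge0.\tag{4}$$

**Examples.** Suppose that the vaguelettes are dilates and translates of mother functions $u$ and $v$. By scaling, (4) holds as soon as $(-\Delta)^{1/4-H/2}u$ and $(-\Delta)^{H/2-1/4}v$ lie in $L^2$. It is enough that $u\in L^1\cap L^2$ and $v,v'\in L^2$. This covers the identity, integration and fractional integration.

Wang (1997) assumes that the normalized functions $(-\Delta)^{1/4-H/2}u_\lambda$ are near orthogonal, and reduces the data to the variables $[Y,u_\lambda]$. In that setting
$$\Big\|\sum a_\lambda u_\lambda\Big\|_H^2\asymp\sum2^{j(1-2H)}a_\lambda^2,\qquad \Big[v_\mu,\sum a_\lambda u_\lambda\Big]=a_\mu,$$
so (4) holds.

## 4 Main Results

Let $p_-=\min(p,2)$ and put
$$a=\alpha+1-H,\qquad\beta=a-\tfrac12,\qquad s=\sigma+\tfrac12-\tfrac1{p_-},\qquad\sigma_0=\Big(\frac2p-1\Big)a,\qquad\ell=\log\frac1\delta .$$
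Define the exponents
$$r=\frac{2\sigma(1-H)}{\sigma+a},\qquad r'=\frac{2s(1-H)}{s+a},\qquad\gamma=\frac{(2-p_-)\,a}{s+a},$$
and the rate
$$\varphi(\epsilon)=\begin{cases}\epsilon^{2r},&\sigma>\sigma_0\quad\text{(dense zone)},\\ (\delta^2\ell)^{1-p/2}\,\ell^{(1-p/q)_+},&\sigma=\sigma_0\quad\text{(critical zone)},\\ (\delta^2\ell)^{s/(s+\beta)},&\sigma<\sigma_0\quad\text{(sparse zone)}.\end{cases}$$
Let $R_W$ be the minimax risk of the estimates that soft threshold the variables $y_\lambda=[Y,u_\lambda]/\kappa_j$, with level-dependent thresholds in $[0,\infty]$.

**Theorem 1** *Let $K$ satisfy the assumptions of Section 3. Let $\mathcal F$ be a Besov ball with $1\le p,q\le\infty$ and $\sigma>(1/p-1/2)_+$. Then, for all sufficiently small $\epsilon$ and all integers $D\ge1$,*
$$R_D(\epsilon;\mathcal F)\asymp\varphi(\epsilon)+\epsilon^{2r'}D^{-\gamma},\tag{5}$$
*and*
$$R(\epsilon;\mathcal F)\asymp R_W(\epsilon;\mathcal F)\asymp\varphi(\epsilon).\tag{6}$$
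*Neither the constants nor the range of $\epsilon$ depend on $D$. The order (5) is attained by applying a level-dependent polynomial to each $y_\lambda$ separately.*

The second result needs no WVD. Recall that a normed space $\mathcal X$ has *type $\nu$ with constant $\tau$* if
$$E\Big\|\sum e_if_i\Big\|_{\mathcal X}^\nu\le\tau^\nu\sum\|f_i\|_{\mathcal X}^\nu$$
for all finite sequences $(f_i)$ in $\mathcal X$, where the $e_i$ are independent random signs.

**Theorem 2** *Let $\mathcal F$ be the unit ball of a normed space $\mathcal X\subset L^2[0,1]$ of type $\nu\in[1,2)$ with constant $\tau$. Let $K$ be any linear transformation on $\mathcal X$. Suppose that an estimate $\hat f$ of degree at most $D$ satisfies*
$$\|E\hat f-f\|\le b,\qquad E\|\hat f-E\hat f\|^2\le V\qquad\text{for all }f\in\mathcal F.$$
*Then there is a linear estimate with variance at most $V$ whose bias has norm at most $c\,D^{1-\nu/2}b$ on $\mathcal F$. Here $c$ depends only on $\nu$ and $\tau$. Consequently, for all $\epsilon>0$,*
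$$R_D(\epsilon;\mathcal F)\ \ge\ \frac{R_1(\epsilon;D^{\nu/2-1}\mathcal F)}{1+c^2}\ \ge\ \frac{D^{\nu-2}\,R_1(\epsilon;\mathcal F)}{1+c^2}.\tag{7}$$

**Remark 1.** At $D=1$, (5) gives Wang's linear rate $\epsilon^{2r'}$. His other two assertions are (6) in the range $\sigma>\sigma_0+1/p-1/2$. The rates $\varphi$ are not new: outside that range they are those of Johnstone and Paul (2014, theorem 3.1). We include a proof of (6) because our assumptions differ from theirs. The main new statements are (5) for $D>1$ and Theorem 2.

**Remark 2.** Let $p<2$ and $D_*=\{\epsilon^{2r'}/\varphi(\epsilon)\}^{1/\gamma}$. Polynomials of degree $D=D(\epsilon)$ attain the minimax order if and only if $D/D_*$ is bounded away from zero. In the dense zone,
$$D_*=\epsilon^{-(2-2H)/\{p(\sigma+\alpha+1-H)\}}.$$
In the other zones $D_*$ is a positive power of $1/\epsilon$ times a power of $\ell$. So if $D$ grows more slowly than every power of $1/\epsilon$, the rate exponent is still the linear one. Wavelet shrinkage outperforms all such estimates by a power of $\epsilon$.

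**Remark 3.** Linear operations and $k$ successive layers of multiplications produce exactly the polynomials of degree at most $2^k$. For $p<2$ the least number of layers that attains the minimax order is therefore $\log_2D_*+O(1)$, however wide the layers are.

**Remark 4.** In the dense zone (5) does not depend on $q$. A ball of functions of bounded variation lies between a ball of $B^1_{1,1}$ and a ball of $B^1_{1,\infty}$. Taking $K=I$, $H=1/2$ and $\epsilon=n^{-1/2}$ gives the example in Section 1.

**Remark 5.** Every normed space has type 1 with constant 1. Hence $R_1\le cD\,R_D$, with an absolute constant, for every $K$ and every unit ball.

If $p,q<\infty$, the Besov norm is the norm of a subspace of $L^q(L^p)$, which has type $\min(p,q,2)$. Take $p=q=\nu<2$. By scaling and (5), the first inequality in (7) is then an equivalence for $D\le D_*$. So the exponent $1-\nu/2$ cannot be lowered.

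We do not claim an upper bound matching (7) for general $K$. The estimate that attains (5) depends on the parameters of the ball.

## 5 Proofs

The letter $c$ denotes positive constants that may change from line to line. They never depend on $\epsilon$ or $D$.

### 5.1 Proof of Theorem 2

*Step 1: the derivative of the mean.* A linear change of variables preserves the degree, so we may take $u_1,\dots,u_N$ orthonormal for $\|\cdot\|_H$. Then $\hat f=F(y)$, where
$$y=Af+\delta z,\qquad z\sim N(0,I_N),\qquad Af=([Kf,u_i])_{i\le N}.$$
Let $\mathcal V$ be the finite-dimensional span of the coefficients of $F$. For $f\in\mathcal X$ put
$$B(f)=EF(Af+\delta z)-f,\qquad G_f=E\nabla F(Af+\delta z).$$
Thus $G_f$ is a linear map from $\mathbb R^N$ to $\mathcal V$. By Gaussian integration by parts, the $i$th column of $\delta G_f$ is $E\{z_iF(Af+\delta z)\}$. Bessel's inequality therefore bounds the Hilbert–Schmidt norm:
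$$\delta^2\|G_f\|_{HS}^2\le V,\qquad f\in\mathcal F.\tag{8}$$
For $g,f\in\mathcal X$, the map $t\mapsto B(g+tf)$ is a polynomial of degree at most $D$. Its derivative at $0$ is $G_gAf-f$.

A linear estimate $Gy$ has variance $\delta^2\|G\|_{HS}^2$ and bias $GAf-f$. The set $\mathcal G$ of linear maps $G:\mathbb R^N\to\mathcal V$ with $\delta^2\|G\|_{HS}^2\le V$ is compact and convex. Each function $G\mapsto\|GAf-f\|^2$ is continuous and convex. Apply the minimax theorem to finite subsets of $\mathcal F$, and then use compactness of $\mathcal G$. This shows that it suffices to find, for each finitely supported probability $\Pi$ on $\mathcal F$, a map $G\in\mathcal G$ with
$$\Big(\int\|GAf-f\|^2\,\Pi(df)\Big)^{1/2}\le cD^{1-\nu/2}b.\tag{9}$$

*Step 2: an interpolation inequality.* Let $\phi_i=(2i-1)\pi/(2D)$. M. Riesz's formula [Zygmund (1959, chapter X)] states that a trigonometric polynomial $T$ of degree at most $D$ satisfies
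$$T'(0)=\frac1{4D}\sum_{i=1}^D\frac{(-1)^{i+1}}{\sin^2(\phi_i/2)}\{T(\phi_i)-T(-\phi_i)\}.$$
Let $P$ be an $L^2[0,1]$-valued algebraic polynomial of degree at most $D$, with odd part $P^o(t)=\{P(t)-P(-t)\}/2$. Take $T(\phi)=P(\frac12\sin\phi)$ and $x_i=\frac12\sin\phi_i$. Since $\sin(\phi_i/2)\ge i/(2D)$, we obtain
$$\|P'(0)\|\le4D\sum_{i=1}^Di^{-2}\|P^o(x_i)\|.$$
For each integer $0\le l\le\log_2D$, let $t_l=x_i$ with $i$ drawn uniformly from $\{i\le D:2^l\le i<2^{l+1}\}$. Then
$$0\le t_l\le\min(1/2,\ \pi2^l/D).\tag{10}$$
Grouping the indices and applying the Cauchy–Schwarz inequality gives
$$\|P'(0)\|\le4D\sum_l2^{-l}\big(E\|P^o(t_l)\|^2\big)^{1/2}.\tag{11}$$

*Step 3: a random base point.* A *piece of class $l$* is a product $e\,t\,f$ of independent factors, where $e$ is a random sign, $t$ is a copy of $t_l$, and $f\sim\Pi$. Let $X$ be a sum of independent pieces, of which
$$k_l=\big\lfloor\kappa D^\nu2^{-l(1+\nu/2)}\big\rfloor$$
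have class $l$. By the type inequality and (10),
$$E\|X\|_{\mathcal X}^\nu\le\tau^\nu\pi^\nu\kappa\sum_{l\ge0}2^{-l(1-\nu/2)}.$$
Fix $\kappa=\kappa(\nu,\tau)>0$ so small that $\|X\|_{\mathcal X}\le1/4$ with probability at least $1/2$. Let
$$\chi(g)=\min\{1,(2-4\|g\|_{\mathcal X})_+\}.$$
This function has Lipschitz constant 4, it vanishes for $\|g\|_{\mathcal X}\ge1/2$, and $E\chi(X)\ge1/2$. Define
$$G=\frac{E\{\chi(X)G_X\}}{E\chi(X)},\qquad P_f(t)=E\{\chi(X)B(X+tf)\}.$$
By (8) and convexity, $G\in\mathcal G$. Each $P_f$ is a polynomial of degree at most $D$, and
$$\|GAf-f\|=\frac{\|P_f'(0)\|}{E\chi(X)}\le2\|P_f'(0)\|.\tag{12}$$

*Step 4: the pieces of one class share the bias.* Fix $l$. Add to $X$ one more independent piece $e_0s_0f_0$ of class $l$, and call the sum $X^+$. It contains $k_l+1$ independent and identically distributed pieces $e_is_if_i$ of class $l$, $0\le i\le k_l$. Put $W=\chi(X^+)B(X^+)$, so that $\|W\|\le b$, and let
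$$w_i=E(e_iW\mid s_i,f_i).$$
The variable $e_iw_i$ is the orthogonal projection of $W$ onto the space of variables of the form $e_i\,\zeta(s_i,f_i)$. These spaces are mutually orthogonal, and by symmetry the $w_i$ have the same law. Bessel's inequality gives
$$E\|w_0\|^2\le\frac{b^2}{k_l+1}.$$
On the other hand,
$$P^o_{f_0}(s_0)=E\{e_0\,\chi(X)B(X^+)\mid s_0,f_0\}.$$
We have $|\chi(X)-\chi(X^+)|\le4s_0$. Since $s_0\le1/2$, this difference vanishes unless $X^+\in\mathcal F$, and in that case $\|B(X^+)\|\le b$. Hence $\|P^o_{f_0}(s_0)-w_0\|\le4s_0b$, and
$$\big(E\|P^o_{f_0}(s_0)\|^2\big)^{1/2}\le b\big\{(k_l+1)^{-1/2}+4\pi2^l/D\big\}.\tag{13}$$

Combine (11), (12) and (13) by Minkowski's inequality in $L^2(\Pi)$. The left side of (9) is at most
$$8b\Big\{\kappa^{-1/2}D^{1-\nu/2}\sum_{l\ge0}2^{-l(2-\nu)/4}+4\pi(1+\log_2D)\Big\}\le cD^{1-\nu/2}b,$$
because $\nu<2$. This proves (9).

For (7), note that $b^2$ and $V$ can both be taken equal to the maximum risk of $\hat f$. The bias of a linear estimate is linear in $f$, so on $D^{\nu/2-1}\mathcal F$ the estimate $Gy$ has bias at most $cb$. This gives the first inequality. The second follows because shrinking $\mathcal F$ by a factor $\rho\le1$ multiplies the maximum squared bias of a linear estimate by $\rho^2$ and leaves its variance unchanged. $\square$

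### 5.2 Lower bounds in Theorem 1

Define real numbers $j_*$ and, for $p<2$, $j_D$ by
$$2^{j_*(\sigma+a)}=1/\delta,\qquad2^{j_D(s+a)}=D^{p/2-1}/\delta .$$
Then
$$\delta^22^{2aj_*}=2^{-2\sigma j_*}=\epsilon^{2r},\qquad\delta^22^{2aj_D}=2^{-2sj_D}D^{p-2}=\epsilon^{2r'}D^{-\gamma}.\tag{14}$$
If $\sigma\le\sigma_0$, then $p<2$ and $\beta>0$, because $\sigma>(1/p-1/2)_+$. In this case define $j_+$ by
$$2^{j_+(s+\beta)}=1/(\delta\sqrt\ell),\qquad\text{so that}\qquad2^{-2sj_+}=(\delta^2\ell)^{s/(s+\beta)}.$$
The condition $\sigma\le\sigma_0$ also implies $\sigma/(\sigma+a)\ge s/(s+\beta)$. Thus $\epsilon^{2r}\le\varphi$ in all three zones. In the critical zone, $p(s+\beta)=2\beta$ and $s/(s+\beta)=1-p/2$.

For large $j$, there are $n_j\asymp2^j$ wavelets at level $j$ supported in $[0,1]$. Only these are used in this subsection. By (3) and (4),
$$\|K\psi_\lambda\|_*\le c\,2^{-j\beta}.\tag{15}$$

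*The bound $R\ge c\varphi$.* Choose finitely many large levels $j$ and integers $1\le k_j\le n_j$. At level $j$ form $k_j$ disjoint blocks of $w_j=\lfloor n_j/k_j\rfloor$ indices. Independently in each block, choose one index uniformly and give it the coefficient $\pm\mu_j$ with a random sign, where
$$\mu_j=c_1\delta2^{j\beta}\sqrt{\log(2w_j)}.$$
All other coefficients are zero.

Fix one block and condition on all the others. By (15), the $2w_j$ possible laws of the data are within divergence $c\,c_1^2\log(2w_j)$ of each other. Take $c_1$ small. Fano's inequality, or the two-point bound when $w_j=1$, shows that the Bayes risk for this block is at least $c\mu_j^2$ [Tsybakov (2009, chapter 2)]. The blocks are orthogonal, so
$$R(\epsilon;\mathcal F)\ge c\sum_jk_j\mu_j^2,$$
provided that the prior is supported in $\mathcal F$. In each of the following choices the norm (2) is $O(c_1)$, so a small $c_1$ ensures this.

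- In the dense zone take $j=\lceil j_*\rceil$ and $k_j=n_j$. Then $k_j\mu_j^2\asymp\epsilon^{2r}$.
- In the sparse zone take $j=\lceil j_+\rceil$ and $k_j=1$. Then $\mu_j^2\asymp2^{-2sj_+}$.
- In the critical zone take $m$ levels in $[(1-2\rho)j_+,(1-\rho)j_+]$, with $m=1$ if $q\le p$ and $m\asymp\ell$ if $q>p$. Let $k_j=\lfloor m^{-p/q}2^{2\beta(j_+-j)}\rfloor$. For a small fixed $\rho>0$ and small $\epsilon$, we have $1\le k_j\le2^{j/2}$, so $\log(2w_j)\asymp\ell$. Then $2^{js}k_j^{1/p}\mu_j\asymp c_1m^{-1/q}$ and $\sum k_j\mu_j^2\asymp m^{1-p/q}2^{-2sj_+}$.

In each case $R\ge c\varphi$.

*The bound $R_D\ge c\,\epsilon^{2r'}D^{-\gamma}$.* If $p\ge2$, or if $p<2$ and $j_D<j_*$, the right side is at most $c\varphi$ and there is nothing more to prove. Otherwise let $j=\lceil j_D\rceil$.

Let $\mathcal X$ be the span of the $n_j$ wavelets at this level, with norm $\|\theta_j\|_p/L$. Choose $L\asymp2^{-js}$ so that its unit ball lies in $\mathcal F$. This space has type $p$ with constant 1, because
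$$E\Big|\sum e_ix_i\Big|^p\le\Big(\sum x_i^2\Big)^{p/2}\le\sum|x_i|^p$$
for real $x_i$.

Suppose that an estimate of degree at most $D$ has maximum risk $R'$ on $\mathcal F$. Theorem 2 provides a linear estimate $Gy$, in the notation of Section 5.1, such that for each of these wavelets
$$\delta^2\|G\|_{HS}^2\le R',\qquad L\|GA\psi_\lambda-\psi_\lambda\|\le cD^{1-p/2}\sqrt{R'}.$$
If the last bound exceeds $L/2$, then $R'\ge cL^2D^{p-2}$. If it does not, then $[GA\psi_\lambda,\psi_\lambda]\ge1/2$ for each $\lambda$. The Euclidean norm of $A\psi_\lambda$ is at most $\|K\psi_\lambda\|_*$. Summing over $\lambda$ and using the Cauchy–Schwarz inequality and (15), we get
$$n_j/2\le c\,\|G\|_{HS}\sqrt{n_j}\,2^{-j\beta}.$$
Hence $R'\ge c\,\delta^22^{2aj}$. In both cases (14) gives $R'\ge c\,\epsilon^{2r'}D^{-\gamma}$.

Since $R_D\ge R$, the lower bounds in (5) and (6) follow. Projection onto $\mathcal X$ does not increase the loss on $\mathcal X$. So the same bound holds for estimates that use infinitely many test functions, provided that each wavelet coefficient is a polynomial of degree at most $D$ in finitely many of them.

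### 5.3 A polynomial shrinkage rule

**Lemma 1** *Let $D,m\ge1$ be integers, let $L,\varsigma>0$, and put $t=\varsigma\sqrt m+mL/D$. There is a polynomial $\eta$ of degree at most $D$ such that*
$$E\{\eta(\theta+z)-\theta\}^2\le c\,\{\min(\theta^2,t^2)+4^{-m}\varsigma^2\}\tag{16}$$
*whenever $|\theta|\le L$ and $z$ is centered normal with variance at most $\varsigma^2$. The constant $c$ is absolute.*

*Proof.* By scaling, take $\varsigma=1$. If $D<4m$, then $t\ge L/4$ and $\eta=0$ works. Otherwise let $d$ be the largest odd integer not exceeding $D/(4m)$, so that $d\ge D/(12m)$. Put $h=84t$ and $\Lambda=dh$. Then
$$h^2\ge192m,\qquad\Lambda\ge7L,\qquad\Lambda\ge7D/\sqrt m\ge14\sqrt D.\tag{17}$$

Let $T_d$ be the Chebyshev polynomial of degree $d$. Since $T_d$ is odd,
$$Q(y)=\{h\,T_d(y/\Lambda)/y\}^2$$
is a polynomial of degree $2d-2$. For $y=\Lambda\sin\phi$ with $|\phi|\le\pi/2$, it is the square of
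$$\frac{\sin d\phi}{d\sin\phi}=\frac1d\sum_{|k|\le(d-1)/2}\cos2k\phi\ \ge\ 1-\frac{d^2\phi^2}6 .$$
Using $|\phi|\le(\pi/2)|\sin\phi|$, we find that for $|y|\le\Lambda$
$$0\le Q(y)\le\min(1,h^2/y^2),\qquad1-Q(y)\le y^2/h^2 .$$

Let $S(x)$ be the probability of at least $m$ successes in $2m-1$ independent trials with success probability $x$. It is a polynomial of degree $2m-1$. On $[0,1]$ it satisfies $0\le S(x)\le\min\{1,(4x)^m\}$ and $1-S(x)=S(1-x)$. Define
$$\eta(y)=y\,S(1-Q(y)).$$
Its degree is at most $4md\le D$. For $|y|\le\Lambda$,
$$|\eta(y)|\le|y|\min\{1,(4y^2/h^2)^m\},\qquad|\eta(y)-y|\le|y|\min\{1,(4h^2/y^2)^m\}\le2h.\tag{18}$$

Now put $y=\theta+z$. We use the moment bound $Ez^{2k+2}\le(3k)^k$ for $k\ge1$.

First consider the event $|y|\le\Lambda$. The second part of (18) bounds the error by $2h+|z|$, whose second moment is at most $ct^2$. The first part, applied separately when $|z|\le|\theta|$ and when $|z|>|\theta|$, gives
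$$|\eta(y)-\theta|\le3|\theta|+2|z|(16z^2/h^2)^m .$$
By (17), the second moment of the right side is at most
$$18\theta^2+8(96m/h^2)^{2m}\le18\theta^2+8\cdot4^{-m}.$$
So this event contributes at most the right side of (16).

Next consider the event $|y|>\Lambda$. We have $|\eta|\le\Lambda$ on $[-\Lambda,\Lambda]$. Among polynomials of degree at most $D$ bounded by 1 on $[-1,1]$, the Chebyshev polynomial grows fastest outside that interval [Rivlin (1990, chapter 2)]. Hence $|\eta(y)|\le\Lambda(2|y|/\Lambda)^D$. Also $\Lambda<|y|\le2|z|$, because $|\theta|\le\Lambda/2$. Therefore
$$|\eta(y)-\theta|\le4|z|(4|z|/\Lambda)^D .$$
By (17), the second moment of the right side is at most $16(48D/\Lambda^2)^D\le16\cdot4^{-m}$. $\square$

### 5.4 Upper bounds in Theorem 1

By (3) and (4), $y_\lambda$ is normal with mean $\theta_\lambda$. Its standard deviation is at most $\varsigma_j=c\,\delta2^{j\beta}$ for $j\ge0$, and at most $c\,\delta2^{j(1/2-H)}$ for $j<0$. Only these marginal laws are used below.

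Let $p<2$. On $\mathcal F$ we have $\|\theta_j\|_p\le L_j=c\,2^{-js}$ for $j\ge0$. Put
$$j_0=\lceil\max(j_*,j_D)\rceil,\qquad m_j=\lceil(a+1)(j-j_0)\rceil\quad(j>j_0).$$
Let $\eta_j$ be the polynomial of Lemma 1 for $D$, $m_j$, $L_j$ and $\varsigma_j$. For a large integer $J$ define
$$\hat f=\sum_{-J\le j\le j_0}\sum_ky_{jk}\psi_{jk}+\sum_{j_0<j\le J}\sum_k\eta_j(y_{jk})\psi_{jk}.$$
This estimate has degree at most $D$. We bound its risk one range of levels at a time.

*Levels $j<0$.* Each such level has a bounded number of wavelets, and $\|\psi_\lambda\|+|\theta_\lambda|\le c\,2^{j/2}$. By Minkowski's inequality, their root mean square error in $L^2[0,1]$ is at most
$$c\,\delta\sum_{j<0}2^{j(1-H)}+c\,2^{-J}\le c(\delta+2^{-J}).$$

*Levels $j>J$.* These contribute at most $c\,2^{-2Js}$ to the risk. We take $J$ so large that both terms involving $J$ are negligible.

*Levels $0\le j\le j_0$.* These contribute at most $c\,\delta^22^{2aj_0}$. By (14), this is at most $c(\varphi+\epsilon^{2r'}D^{-\gamma})$.

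*Levels $j_0<j\le J$.* By Lemma 1, these contribute at most a constant times $S_1+S_2+S_3$, where
$$S_1=\sum_{j>j_0}4^{-m_j}\delta^22^{2aj},\qquad S_2=\sum_{j>j_0}\sum_k\min\Big(\theta_{jk}^2,\frac{m_j^2L_j^2}{D^2}\Big),\qquad S_3=\sum_{j>j_0}\sum_k\min(\theta_{jk}^2,m_j\varsigma_j^2).$$
The choice of $m_j$ gives $S_1\le c\,\delta^22^{2aj_0}$. From $\min(\theta^2,x^2)\le|\theta|^px^{2-p}$, $j_0\ge j_D$ and (14), we get
$$S_2\le D^{p-2}\sum_{j>j_0}m_j^{2-p}L_j^2\le c\,D^{p-2}2^{-2sj_0}\le c\,\epsilon^{2r'}D^{-\gamma}.$$

For $S_3$ put $b_j=2^{js}\|\theta_j\|_p$, so that $\|(b_j)\|_{\ell^q}\le c$. Note that $m_j\le c(j-j_*)$ and $ps-(2-p)\beta=p(\sigma-\sigma_0)$. The same elementary inequality gives
$$S_3\le c\sum_{j>j_*}\min\big\{2^{-2js},\ b_j^p\,\delta^{2-p}(j-j_*)^{1-p/2}\,2^{-jp(\sigma-\sigma_0)}\big\}.$$
If $\sigma>\sigma_0$, the second entries sum to at most
$$c\,\delta^{2-p}2^{-j_*p(\sigma-\sigma_0)}=c\,\epsilon^{2r}.$$
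If $\sigma\le\sigma_0$, use the first entry for $j>j_+$ and the second for $j\le j_+$, where $j-j_*\le c\ell$. This gives
$$S_3\le c\,2^{-2sj_+}\Big\{1+\sum_{0\le j\le j_+}b_j^p\,2^{-p(\sigma_0-\sigma)(j_+-j)}\Big\}.$$
The last sum is bounded when $\sigma<\sigma_0$. When $\sigma=\sigma_0$, it is at most $c\,\ell^{(1-p/q)_+}$ by Hölder's inequality. Thus $S_3\le c\varphi$ in every zone, and (5) is proved for $p<2$.

For $p\ge2$ we have $\gamma=0$, $r'=r$ and $\|\theta_j\|_2\le c\,2^{-j\sigma}$. Take $j_0=\lceil j_*\rceil$ and $\eta_j=0$. The resulting linear estimate has risk at most $c(\delta^22^{2aj_0}+2^{-2\sigma j_0})\le c\varphi$. This proves (5) for $p\ge2$. The estimate is also a thresholding estimate, so (6) holds as well.

It remains to bound $R_W$ for $p<2$. Soft thresholding at $\varsigma\sqrt{m\log16}$ satisfies (16) with $t=\varsigma\sqrt m$ for all real $\theta$ [Donoho and Johnstone (1994)]. Use this rule in place of $\eta_j$, with $j_0=\lceil j_*\rceil$. The calculation above applies without the term $S_2$ and gives $R_W\le c\varphi$. Since $R\le R_W$, this completes the proof of (6). $\square$
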